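# Sharp Dimension-Free Limits of Martingale-Residual Policy Gradients from Pilot Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a continuous-time policy gradient (PG) can be estimated, uniformly in the state dimension, from the information that martingale-residual Actor–Critic (AC) methods use at a fixed policy. An estimator observes $N$ on-policy pilot paths at $Q$ times in total, chosen independently of the paths. At these times it receives the state, the driving noise, and the exact values and policy derivatives of the coefficients. Our models have identity covariance at the current policy, drift and rewards with bounded first and second spatial derivatives, and bounded policy sensitivities, that of the covariance being measured in nuclear norm. First, we prove that every estimator has worst-case error at least of order $N^{-1/2}+Q^{-1/3}$ under drift control and $N^{-1/3}+Q^{-1/4}$ under volatility control. These bounds hold in dimension polynomial in $Q$, for every Critic trained on these data, and under any fixed order of spatial smoothness. Second, we attain both rates without a Critic. Third, we show that access to first spatial derivatives along the paths gives error $O(N^{-1/2}+Q^{-1/2})$ without any Hessian. Thus, under volatility control, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-4})$ evaluations without these derivatives and $O(\varepsilon^{-2})$ with them.

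**Keywords:** continuous-time reinforcement learning; policy gradient; Actor–Critic; pilot process; minimax lower bound; volatility control

**MSC:** 93E35; 62C20; 65C05

## 1. Introduction

Continuous-time reinforcement learning improves a policy for a controlled diffusion by using sampled trajectories [1,2]. In financial applications, the state is often high-dimensional and the policy changes the volatility as well as the drift. The PG then involves the Hessian of the value function, which is expensive both to compute and to learn.

Martingale methods remove the computational part of this difficulty. Cai et al. [3] explore the state space with a pilot process and evaluate the model only at pilot states. Qi, Xia, Deng, and Guan [4] build an AC method on this principle. Their Critic is trained with an adversarial test function and a regression anchor, and their Actor differentiates a one-step martingale residual in the policy parameter. Their bound [4, (A38)] on the error of the resulting gradient has the form

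$$
C_Eh+B_{1,h}E_{1,h}+\tfrac12B_{2,h}E_{2,h}+\epsilon_{P,h}+\sqrt{(C_0+C_1/h)/N}. \tag{1}
$$

Here $h$ is the local step, $N$ is the Actor's sample size, $\epsilon_{P,h}$ is a pilot-law error, and $E_{1,h},E_{2,h}$ are the errors in the gradient and Hessian of the Critic. With an exact Critic and pilot law, optimizing $h$ gives $N^{-1/3}$, or $N^{-1/2}$ when only the drift is controlled. The Critic errors are inputs to (1), as they are to the recent convergence analysis of Hernandez et al. [5]. This leaves open what accuracy is possible once the data used by the Critic are counted.

The closest estimators come from Monte Carlo sensitivity analysis. Likelihood ratios treat drift perturbations by using a stochastic integral along the entire path [6]. Pathwise, adjoint, and Malliavin estimators also treat volatility perturbations, but differentiate the coefficients in space [7]. The generator gradient estimator of Wang, Blanchet, and Glynn [8] uses their first and second spatial derivatives. Covariation estimators avoid these derivatives, and Detemple, Garcia, and Rindisbacher [9] showed that they converge more slowly. These results concern particular estimators and do not exclude better ones.

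Minimax lower bounds are known for gradients of noisy black-box functions [10,11] and for discrete-time policy optimization [12,13]. Our problem has a different information structure. There is no observation noise, and the learner sees the exact drift, its policy derivative, and the driving Brownian motion. To our knowledge, the optimal rates for this information were not known.

We take the pilot construction and the residual Actor from [3,4]. Within the model class of Section 2, our contributions are the following.

- *A lower bound for every Critic.* We construct smooth, uniformly elliptic models on which pilot data do not reliably determine even the sign of the PG, although its size is of order $N^{-1/2}+Q^{-1/3}$ under drift control or $N^{-1/3}+Q^{-1/4}$ under volatility control. Only the drift is unknown, and the dimension is polynomial in $Q$.
- *A matching estimator.* An average of returns with Hermite weights attains both rates in every dimension. Learning a Critic therefore cannot improve the dimension-free worst-case rate.
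- *A separation between Hessian-free and Jacobian-free estimation.* If first spatial derivatives are also available, there is an unbiased Hessian-free estimator with dimension-free variance that uses four evaluations per path on average.

Section 2 specifies the models and observations. Section 3 presents the lower bound, and Section 4 presents the two estimators. Section 5 discusses the scope of the results. Appendix A contains the proofs.

## 2. Controlled Diffusions and Pilot Information

This section fixes the model class and describes the information available to an estimator.

### 2.1. Relaxed Dynamics and the Policy Gradient

We take horizon one and no discounting. We consider one policy coordinate $\phi$, whose current value is zero. For $|\phi|<1$, the relaxed state and the objective are

$$
\begin{aligned}
dX^\phi_t&=(b+\phi\dot b)(t,X^\phi_t)\,dt+(I+\phi\dot C)^{1/2}(t,X^\phi_t)\,dW_t,\qquad X_0^\phi=0\in\mathbb R^d,\\
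J(\phi)&=\mathbb E\Big[g(X_1^\phi)+\int_0^1(q+\phi\dot q)(t,X_t^\phi)\,dt\Big].
\end{aligned} \tag{2}
$$

The running reward may include an entropy term. The pilot process is $X=X^0$, and $v$ is its value function. We write $\|\cdot\|$ for the operator norm of a matrix or multilinear map, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm.

**Assumption 1.** *The functions $b,q,g$ and their first two spatial derivatives are jointly continuous, and these derivatives have operator norm at most one. The sensitivities $\dot b,\dot C,\dot q$ are continuous and Lipschitz in $x$, the matrix $\dot C$ is symmetric, and*

$$
|\dot b|\le1,\qquad \|\dot C\|_*\le1,\qquad|\dot q|\le1 .
$$

Let $\mathcal M_2(d)$ be this class, and let $\mathcal M_1(d)$ be the subclass with $\dot C=0$. Thus $k=1$ denotes drift control and $k=2$ allows volatility control.

Under Assumption 1, $v$ is a classical solution of the backward Kolmogorov equation. Its gradient and Hessian are bounded by an absolute constant; see Appendix A.5. Set

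$$
\mathcal K=\dot b\cdot\nabla v+\tfrac12\dot C:\nabla^2v+\dot q .
$$

Itô's formula gives $J(\phi)-J(0)=\phi\,\mathbb E\int_0^1\mathcal K(t,X^\phi_t)\,dt$. Since $\mathcal K$ is bounded and continuous, we recover the known representation [4,8]

$$
\mathfrak g:=J'(0)=\int_0^1\mathbb E\,\mathcal K(t,X_t)\,dt . \tag{3}
$$

### 2.2. Pilot Estimators and the Martingale-Residual Actor–Critic

**Definition 1.** *Let $(X^i,W^i)$, $1\le i\le N$, be independent copies of the pilot and its Brownian motion. An $(N,Q)$ pilot estimator selects finite sets $\mathcal T_i\subset[0,1]$ with $\sum_i|\mathcal T_i|\le Q$, possibly at random but independently of the paths. For each $t\in\mathcal T_i$ it receives one evaluation,*

$$
X_t^i,\qquad W_t^i,\qquad (b,q,\dot b,\dot C,\dot q)(t,X_t^i).
$$

*It knows the function $g$. Its output is any measurable, possibly randomized, function of this information.*

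There is no restriction on computation. In particular, the estimator can form the residual [4, (30)] of any Critic $w$ at any observed state $x$:

$$
w\big(t+h,\;x+h(b+\phi\dot b)+\sqrt h\,(I+\phi\dot C)^{1/2}\xi\big)-w(t,x)+h(q+\phi\dot q). \tag{4}
$$

The coefficients in (4) are evaluated at $(t,x)$. Arbitrarily many Gaussian vectors $\xi$ may be drawn, and (4) may be differentiated in $\phi$ and in the parameters of $w$. Trajectory targets computed on an observed time grid are also available.

Consequently, Definition 1 covers the following use of [4, Algorithm A2]: start from a model-independent initialization, run any number of Critic/Test updates at the current policy, and compute the Actor gradient. The architectures, test class, anchor weight, optimizer, and local step are arbitrary. The budgets count the data of both the Critic and the Actor.

## 3. A Lower Bound for Every Critic

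We first state the result and then give the construction and the three estimates behind it.

### 3.1. The Lower Bound

For $k\in\{1,2\}$, define

$$
\varepsilon_k(N,Q)=N^{-1/(k+1)}+Q^{-1/(k+2)}. \tag{5}
$$

**Theorem 1.** *Fix $k\in\{1,2\}$ and an integer $p\ge4$. There are constants $c,C>0$, depending only on $p$, with the following property. Let $N,Q\ge1$ and $d\ge CQ^{\max\{6,p/3\}}$. For every $(N,Q)$ pilot estimator $\widehat{\mathfrak g}$, some model in $\mathcal M_k(d)$ satisfies*

$$
|\mathfrak g|\ge c\,\varepsilon_k(N,Q),\qquad \mathbb P(\widehat{\mathfrak g}\,\mathfrak g>0)\le\tfrac23 . \tag{6}
$$

*In particular, $\mathbb E|\widehat{\mathfrak g}-\mathfrak g|\ge c\,\varepsilon_k(N,Q)/3$.*

*The model can be taken from a known family in which only $b$ varies, $q=\dot q=0$, and $g$ is linear. In this family, $b,\dot b,\dot C$ are infinitely differentiable, and their spatial derivatives of orders $1,\dots,p$ are bounded by one. For $k=2$, one has $\dot b=0$ and $\operatorname{rank}\dot C\le1$.*

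The proof is given in Appendix A.4. By Section 2.2, no choice of Critic or test network can bring the worst-case total error in (1) below the order (5). Since $Q$ is arbitrary, the $N^{-1/3}$ barrier for volatility control persists on every finite observation grid, provided the dimension is large enough.

### 3.2. A Fast Signal in a Hidden Direction

Fix $0<\tau\le1/100$ and let $n=\lceil\tau^{-p}\rceil$. On $\mathbb R^n$, define

$$
F(y)=\sqrt{\frac{2\tau}{n}}\sum_{j=1}^n\sin\frac{y_j}{\sqrt\tau},\qquad u=\nabla F,\qquad
f=\begin{cases}\sin F,&k=1,\\ 1-\cos F,&k=2.\end{cases} \tag{7}
$$

Along a Brownian motion, $F$ decorrelates in time of order $\tau$. Its derivatives of orders $1,\dots,p+1$ nevertheless remain bounded, because the oscillation is spread over $n$ coordinates.

Fix a smooth probability density $\chi$ supported in $[1/4,1/2]$, and put $\tilde\chi(t)=\chi(t-1/2)$. The state is $X=(Y,Z,M,R)\in\mathbb R^n\times\mathbb R^{D'}\times\mathbb R^D\times\mathbb R$. Given $\alpha\in\{-1,0,1\}$, $A\in\mathbb R^{D\times D'}$, and $m\in\mathbb R^D$, the pilot is

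$$
\begin{aligned}
dY_t&=dW^Y_t,\qquad dZ_t=dW^Z_t,\\
dM_t&=\kappa\big[AZ_t+\alpha\,m\,\chi(t)\big(f(Y_t)-\bar f\big)\big]dt+dW^M_t,\\
dR_t&=\kappa\,\tilde\chi(t)\,m\cdot M_t\,dt+dW^R_t .
\end{aligned} \tag{8}
$$

Here $\bar f=\int_0^1\chi(t)\,\mathbb Ef(Y_t)\,dt$, and $\kappa>0$ is a small constant. The only reward is $g(X_1)=R_1$. The policy acts only on the $Y$ block, through

$$
(\dot b,\dot C)=(\kappa u,\,0)\quad(k=1),\qquad(\dot b,\dot C)=(0,\,\kappa uu^\top)\quad(k=2). \tag{9}
$$

These relaxed dynamics arise from two actions $a=\pm1$, chosen with probabilities $(1\pm\phi)/2$, with drift $b+a\dot b$ and covariance $I+a\dot C$.

During the first half of the horizon, the system stores a multiple of

$$
S=\int_0^1\chi(t)\big(f(Y_t)-\bar f\big)\,dt \tag{10}
$$

in the direction $m$. During the second half, it transfers this quantity to the reward. The term $AZ_t$ conceals $m$, even though the drift is observed exactly.

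Writing $x=(y,z,\mu,x_d)$ and taking conditional expectations in (8) gives

$$
v(t,x)=x_d+a_1(t)\,m\cdot\mu+a_2(t)\,(A^\top m)\cdot z+\alpha\kappa^2|m|^2\int_t^1\chi(r)\big(P_{r-t}f(y)-\bar f\big)dr, \tag{11}
$$

where $P_r$ is the heat semigroup, $a_1(t)=\kappa\int_t^1\tilde\chi(r)\,dr$, and $a_2(t)=\kappa^2\int_t^1(r-t)\tilde\chi(r)\,dr$. All these value functions lie in one known affine space of dimension $D+D'+1<d$. The lower bound therefore holds even with a correctly specified linear Critic.

### 3.3. Size of the Gradient and Information in the Data

The first lemma shows that the PG has sign $\alpha$ and size at least of order $\tau$.

**Lemma 1.** *There is $\kappa\in(0,1/4]$, depending only on $p$, such that the following holds whenever $\|A\|\le3$ and $1/2\le|m|\le2$. The model (8)–(9) belongs to $\mathcal M_k(d)$, with $d=n+D'+D+1$, and has the smoothness stated in Theorem 1. For $\alpha=\pm1$, it satisfies $\alpha\mathfrak g\ge\kappa^3\tau/32$.*

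The second lemma shows that a few observations of $Y$ predict little of $S$, wherever the observation times are placed.

**Lemma 2.** *There is an absolute constant $C$ such that every nonempty finite set $\mathcal T\subset[0,1]$ satisfies*

$$
\mathbb E\big[\mathbb E(S\mid Y_{\mathcal T})^2\big]+\mathbb ES^4\le C\min\{\tau^{k+1},\,|\mathcal T|\,\tau^{k+2}\}. \tag{12}
$$

For the third lemma, let $A$ have independent $N(0,1/D')$ entries, and let $m\sim N(0,I/D)$, independently of each other and of the Brownian motions. Fix observation sets of total size at most $Q$. Let $\mathsf P_\alpha$ be the law of all the observations, averaged over $(A,m)$. Let $\bar{\mathsf P}_\alpha$ be the law of

$$
\big(Y^i_{\mathcal T_i},\ \alpha\kappa S^i+\zeta_i\big)_{i:\,\mathcal T_i\ne\emptyset}, \tag{13}
$$

where the $\zeta_i\sim N(0,1/2)$ are independent of each other and of the $Y^i$.

**Lemma 3.** *There are an absolute constant $C$ and a Markov kernel $\mathsf K$, not depending on $\alpha$, such that*

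$$
\mathrm{TV}(\mathsf P_\alpha,\bar{\mathsf P}_\alpha\mathsf K)\le C\Big(Q\sqrt{D/D'}+Q^2/\sqrt D\Big). \tag{14}
$$

Thus, in high dimension, the exact evaluations reveal almost nothing about $\alpha$ beyond the observed values of $Y$ and one noisy scalar per path. By Lemma 2, the information in (13) is of order at most $\min\{N\tau^{k+1},Q\tau^{k+2}\}$. This produces the two terms of (5).

## 4. Estimation Schemes With and Without Jacobians

This section shows that the lower bound is sharp and that first spatial derivatives are enough to remove it.

### 4.1. An Optimal Pilot Estimator

Let $K\ge1$ be an integer, let $\tau=1/(K+1)$, and draw independent uniform variables $U,V$ on $(0,1)$. Set $t_j=(j+U)\tau$ for $0\le j\le K$, and $\xi_j=(W_{t_{j+1}}-W_{t_j})/\sqrt\tau$. Define

$$
\Pi=\frac1K\sum_{j=0}^{K-1}\left[\frac{\dot b(t_j,X_{t_j})\cdot\xi_j}{\sqrt\tau}+\frac{\dot C(t_j,X_{t_j}):(\xi_j\xi_j^\top-I)}{2\tau}\right]. \tag{15}
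$$

Let $G=g(X_1)+q(V,X_V)$. Compute $G'$ in the same way on an independent pilot path, with the same $V$. One replicate is

$$
\Xi=(G-G')\,\Pi+\dot q(V,X_V). \tag{16}
$$

The first weight in (15) is the covariation weight studied in [9]. The second is the Hermite weight used by Fahim, Touzi, and Warin [14]. The point here is that their error bounds can be made independent of the dimension and then match Theorem 1.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $k\in\{1,2\}$ and $N,Q,d\ge1$, there is an $(N,Q)$ pilot estimator such that*

$$
\sup_{\mathcal M_k(d)}\big(\mathbb E|\widehat{\mathfrak g}-\mathfrak g|^2\big)^{1/2}\le C\,\varepsilon_k(N,Q).
$$

*When $\varepsilon_k(N,Q)\le1/4$, it is an average of independent copies of (16).*

The proof is given in Appendix A.5. Together with Theorem 1 for $p=4$, it determines the minimax rate.

**Corollary 1.** *Up to absolute constants, with the infimum taken over $(N,Q)$ pilot estimators,*

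$$
\sup_{d\ge1}\ \inf_{\widehat{\mathfrak g}}\ \sup_{\mathcal M_k(d)}\big(\mathbb E|\widehat{\mathfrak g}-\mathfrak g|^2\big)^{1/2}\asymp N^{-1/(k+1)}+Q^{-1/(k+2)} .
$$

### 4.2. An Unbiased Hessian-Free Estimator Using Jacobians

Suppose now that an evaluation also returns $B_r=\nabla b(r,X_r)$ and $\nabla q(r,X_r)$. We combine the Bismut–Elworthy–Li formula [15] with Poisson sampling, a standard device in unbiased simulation [16,17].

Let $\mathcal P$ be an independent unit-rate Poisson process on $[0,1]$. With later times placed on the left of the product, define

$$
\begin{aligned}
\widehat\Phi_{t,s}&=\prod_{r\in\mathcal P\cap(t,s)}(I+B_r),\qquad
\widehat\Theta_{t,s}=\int_t^s\widehat\Phi_{t,r}^\top\,dW_r,\\
\widehat\lambda_s&=\widehat\Phi_{s,1}^\top\nabla g(X_1)+\sum_{r\in\mathcal P\cap(s,1)}\widehat\Phi_{s,r}^\top\nabla q(r,X_r).
\end{aligned} \tag{17}
$$

The stochastic integral is a finite sum, and all the vectors in (17) can be computed by vector–Jacobian products. For independent uniform variables $U,V$, set $t=1-U^2$ and $s=t+U^2V^2$. With $\dot b,\dot C,\dot q$ evaluated at $(t,X_t)$, put

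$$
\Xi^{\rm Jac}=2U\left[\dot q+\dot b\cdot\widehat\lambda_t+\frac{\nabla g(X_1)\cdot\dot C\,\widehat\Theta_{t,1}}{2U^2}+\frac{\big(B_s^\top\widehat\lambda_s+\nabla q(s,X_s)\big)\cdot\dot C\,\widehat\Theta_{t,s}}{V}\right]. \tag{18}
$$

This uses one path, evaluated at the times $\mathcal P\cup\{t,s,1\}$.

**Theorem 3.** *There is an absolute constant $C$ such that every model in $\mathcal M_2(d)$ satisfies $\mathbb E\,\Xi^{\rm Jac}=\mathfrak g$ and $\mathbb E|\Xi^{\rm Jac}|^2\le C$. With the enlarged evaluations, at most $N$ paths and $Q$ evaluations suffice for root-mean-square error $C(N^{-1/2}+Q^{-1/2})$.*

The proof is given in Appendix A.6. Table 1 compares the resulting budgets.

**Table 1.** Budgets for root-mean-square error $\varepsilon$, uniformly in $d$, under Assumption 1.

| Information | Control | Paths | Evaluations |
|---|---|---|---|
| Definition 1 | Drift | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-3})$ |
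| Definition 1 | Drift and volatility | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-4})$ |
| Definition 1 with $\nabla b,\nabla q$ | Drift and volatility | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |

## 5. Conclusions

For the models of Assumption 1, we have found the dimension-free minimax rate of PG estimation from the information used by a fixed-policy martingale-residual AC method. Volatility control costs one more power of $1/\varepsilon$ than drift control, in both paths and evaluations. A richer Critic, a learned test function, or a smaller local step cannot remove this cost. First spatial derivatives of the model do remove it, and Hessians are not needed.

The lower bound concerns data from one policy, observation times independent of the paths, and dimensions that grow polynomially with the evaluation budget. It does not exclude faster rates in a fixed dimension or gains from combining data from several policies. The upper bounds use the observed noise and the identity covariance at the current policy, and they do not charge for generating the pilot. Theorem 1 also applies to any larger class that allows state-dependent covariance at the current policy, but we have not determined the optimal rate for such classes.

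## Appendix A. Proofs of Theoretical Results

Constants denoted by $C$ may change from line to line. They are absolute unless a dependence on $p$ is stated. The density $\chi$ is fixed throughout.

### Appendix A.1. Proof of Lemma 1

We have $|u|^2\le2$. For $2\le j\le p+1$, the tensor $\nabla^jF$ is diagonal, so

$$
\|\nabla^jF\|\le\sqrt{2/n}\;\tau^{(1-j)/2}\le\sqrt2. \tag{A1}
$$

By the chain and product rules, the derivatives of $f$, $u$, and $uu^\top$ through order $p$ are bounded in terms of $p$ alone. Also, $\|uu^\top\|_*\le2$. Since $\|A\|\le3$ and $|m|\le2$, a sufficiently small $\kappa=\kappa(p)\le1/4$ gives all the asserted coefficient bounds.

Write $F_t=F(Y_t)$ and $u_t=u(Y_t)$. Substituting (9) and (11) into (3) gives

$$
\mathfrak g=\frac{\alpha\kappa^3|m|^2}{k!}\int_0^1\chi(t)\int_0^t\gamma(s,t)\,ds\,dt,\qquad \gamma(s,t)=\mathbb E\,\nabla^kf(Y_t)[u_s^{\otimes k}]. \tag{A2}
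$$

Put $\varrho=u_s\cdot u_t$. Then

$$
\gamma=\mathbb E[\varrho\cos F_t]\quad(k=1),\qquad
\gamma=\mathbb E\big[\varrho^2\cos F_t+\sin F_t\,\nabla^2F(Y_t)[u_s,u_s]\big]\quad(k=2).
$$

The variable $\varrho$ is an average of $n$ independent variables bounded by two. Its mean $\bar\varrho$ therefore satisfies

$$
\bar\varrho=e^{-(t-s)/(2\tau)}+e^{-(t+3s)/(2\tau)},\qquad \mathbb E|\varrho^k-\bar\varrho^k|\le8/\sqrt n .
$$

The summands of $F_t$ are independent and centered, and $\mathbb EF_t^2=\tau(1-e^{-2t/\tau})\le\tau$. Hence $\mathbb E\cos F_t\ge1/2$. By (A1), the term containing $\sin F_t$ has absolute expectation at most $2\sqrt\tau\sqrt{2/(n\tau)}\le3/\sqrt n$. Since $n\ge\tau^{-4}$, both cases give

$$
\gamma(s,t)\ge\tfrac12e^{-(t-s)/\tau}-11\tau^2 .
$$

For $t\in[1/4,1/2]$ and $\tau\le1/100$, it follows that

$$
\int_0^t\gamma(s,t)\,ds\ge\tfrac\tau2\big(1-e^{-1/(4\tau)}\big)-11\tau^2\ge\tfrac\tau4 .
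$$

Inserting this in (A2), with $|m|^2\ge1/4$ and $k!\le2$, proves the lemma. □

### Appendix A.2. Proof of Lemma 2

*Reduction to a polynomial.* Define

$$
S^\circ=\frac1{k!}\int_0^1\chi(t)\big(F_t^k-\mathbb EF_t^k\big)dt .
$$

Hoeffding's inequality gives $\|F_t\|_{L^{16}}\le C\sqrt\tau$. Since $|f-F^k/k!|\le|F|^{k+2}$, we obtain

$$
\|S-S^\circ\|_{L^4}\le C\tau^{(k+2)/2}.
$$

The minimum in (12) is at least $\tau^{k+2}$. It is therefore enough to prove (12) for $S^\circ$.

*The fourth moment.* For $k=2$, the preceding moment bound gives $\mathbb E(S^\circ)^4\le C\tau^4$. For $k=1$, write

$$
S^\circ=\sqrt{2\tau/n}\sum_{j=1}^nI_j,\qquad I_j=\int_0^1\chi(t)\sin(Y_{t,j}/\sqrt\tau)\,dt .
$$

The $I_j$ are independent, centered, and bounded by one. Moreover,

$$
\mathbb EI_j^2\le C\int_0^1\!\!\int_0^1e^{-|t-t'|/(2\tau)}\,dt\,dt'\le C\tau .
$$

Thus $\mathbb E(S^\circ)^4\le4\tau^2\big(3(\mathbb EI_1^2)^2+1/n\big)\le C\tau^4$. In both cases this is at most $C\tau^{k+2}$.

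*The conditional mean.* Let $Y'$ be a conditionally independent copy of $Y$ given $Y_{\mathcal T}$, and let $F'_t=F(Y'_t)$. Then

$$
\mathbb E\big[\mathbb E(S^\circ\mid Y_{\mathcal T})^2\big]=\frac1{(k!)^2}\iint\chi(t)\chi(t')\operatorname{Cov}\big(F_t^k,(F'_{t'})^k\big)\,dt\,dt'. \tag{A3}
$$

The coordinate pairs of $(Y,Y')$ are independent centered Gaussian processes with the same law. Denote one pair by $(y,y')$, and put $\Sigma(t,t')=\operatorname{Cov}(y_t,y_{t'}\mid y_{\mathcal T})$. The Brownian bridge formula gives

$$
0\le\Sigma(t,t')\le t\wedge t',\qquad \Sigma(t,t)\ge\delta(t)/2,\qquad\delta(t):=\operatorname{dist}(t,\mathcal T\cup\{0\}).
$$

Since $\operatorname{Cov}(y_t,y'_{t'})=t\wedge t'-\Sigma(t,t')\ge0$, the variances $V_\pm=\operatorname{Var}(y_t\pm y'_{t'})$ satisfy $V_+\ge V_-\ge|t-t'|$. Conditioning on $y_{\mathcal T}$ also gives $V_-\ge\Sigma(t,t)$. Hence

$$
c(t,t'):=\mathbb E\Big[\sin\frac{y_t}{\sqrt\tau}\sin\frac{y'_{t'}}{\sqrt\tau}\Big]=\tfrac12\big(e^{-V_-/(2\tau)}-e^{-V_+/(2\tau)}\big)
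$$

obeys

$$
0\le c(t,t')\le\exp\Big(-\frac{|t-t'|}{4\tau}-\frac{\delta(t)}{8\tau}\Big).
$$

Integrating first in $t'$ and then in $t$ yields

$$
\int_0^1\!\!\int_0^1c(t,t')\,dt'\,dt\le8\tau\min\{1,16(|\mathcal T|+1)\tau\}. \tag{A4}
$$

For $k=1$, the covariance in (A3) equals $2\tau c(t,t')$. For $k=2$, expand both squares. Independence and centering leave

$$
\frac{4\tau^2}{n^2}\Big[2n(n-1)c(t,t')^2+n\operatorname{Cov}\Big(\sin^2\frac{y_t}{\sqrt\tau},\sin^2\frac{y'_{t'}}{\sqrt\tau}\Big)\Big]\le8\tau^2c(t,t')+\frac{4\tau^2}{n}.
$$

Combining (A3), (A4), and $n\ge\tau^{-4}$ proves (12). □

### Appendix A.3. Proof of Lemma 3

#### Appendix A.3.1. Gaussian Comparisons

We use the elementary inequality

$$
\mathrm{TV}\big(N(a,\Sigma),N(a',I)\big)\le|a-a'|+2\|\Sigma-I\|_F. \tag{A5}
$$

It is trivial if $\|\Sigma-I\|_F\ge1/2$. Otherwise, the inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$ bounds the Kullback–Leibler divergence by $\frac12(|a-a'|^2+\|\Sigma-I\|_F^2)$, and Pinsker's inequality applies.

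If $\mathbf G$ is a $D\times L$ matrix of independent standard Gaussians, direct calculation gives

$$
\mathbb E\|D^{-1}\mathbf G^\top\mathbf G-I\|_F^2=L(L+1)/D. \tag{A6}
$$

**Lemma A1.** *Fix $\mathbf s\in\mathbb R^L$. Let $\mathbf G$ be as above, and let $m\sim N(0,I_D/D)$ and $\boldsymbol\xi\sim N(0,I_L)$, with all three independent. For $\mathbf H=\mathbf G+m\mathbf s^\top$,*

$$
\mathrm{TV}\big(\operatorname{Law}(\mathbf H,\mathbf H^\top m),\operatorname{Law}(\mathbf G,\mathbf s+\boldsymbol\xi)\big)\le CL(1+|\mathbf s|^2)/\sqrt D .
$$

**Proof.** The rows of $\mathbf H$ are independent with law $N(0,I+\mathbf s\mathbf s^\top/D)$. By (A5), the laws of $\mathbf H$ and $\mathbf G$ are within $2|\mathbf s|^2/\sqrt D$.

Given $\mathbf H$, the vector $m$ is Gaussian with mean $\mathbf H\mathbf s/(D+|\mathbf s|^2)$ and covariance $I/(D+|\mathbf s|^2)$. Therefore

$$
\mathbf H^\top m\mid\mathbf H\sim N(\Sigma_{\mathbf H}\mathbf s,\Sigma_{\mathbf H}),\qquad\Sigma_{\mathbf H}=\frac{\mathbf H^\top\mathbf H}{D+|\mathbf s|^2}.
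$$

First replace the marginal law of $\mathbf H$ by that of $\mathbf G$, keeping this conditional kernel. Then replace the kernel by $N(\mathbf s,I)$. By (A5), the total distance is at most

$$
2|\mathbf s|^2/\sqrt D+(2+|\mathbf s|)\,\mathbb E\|\Sigma_{\mathbf G}-I\|_F .
$$

Finally, (A6) gives

$$
\mathbb E\|\Sigma_{\mathbf G}-I\|_F\le\sqrt{\frac{L(L+1)}D}+\frac{\sqrt L\,|\mathbf s|^2}{D+|\mathbf s|^2}\le\frac{L(\sqrt2+|\mathbf s|/2)}{\sqrt D},
$$

which proves the claim. □

#### Appendix A.3.2. Coordinates for the Observations

Discard the paths with $\mathcal T_i=\emptyset$. For continuous scalar functions $z,w$ vanishing at zero, put

$$
\mathsf M_t(z,w)=\kappa\int_0^tz_r\,dr+w_t .
$$

For each path $i$, we construct linear functionals of $(z,w)$ whose span contains

$$
z_t,\qquad w_t,\qquad \mathsf M_t(z,w),\qquad\int_0^t\tilde\chi(r)\,\mathsf M_r(z,w)\,dr\qquad(t\in\mathcal T_i). \tag{A7}
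$$

Each functional will depend on only one of $z,w$. They will be orthonormal when $z,w$ are independent Brownian motions.

Partition $[0,1/2]$ by the points of $\mathcal T_i$ in that interval. For each cell $[t,t']$, of length $\Delta$, take

$$
\frac{z_{t'}-z_t}{\sqrt\Delta},\qquad \frac{\sqrt{12}}{\Delta^{3/2}}\int_t^{t'}\Big(z_r-\frac{z_t+z_{t'}}2\Big)dr. \tag{A8}
$$

These normalized increments and bridge areas are orthonormal. They determine $z_t$ and $\int_0^tz$ at every partition point.

For $t\in\mathcal T_i$ with $t>1/2$, (A7) involves three functionals of $z$. Each is a linear combination of $z_{1/2}$, $\int_0^{1/2}z$, and one functional of $(z_r-z_{1/2})_{r\ge1/2}$. Orthonormalize these last functionals, which are independent of (A8). Separately, orthonormalize the functionals $w_t$ and $\int_0^t\tilde\chi w$ for $t\in\mathcal T_i$. The resulting linear relations hold for all continuous $z,w$ vanishing at zero, because Wiener measure has full support.

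This uses at most $5|\mathcal T_i|+2$ functionals. Concatenating over the paths gives a linear map $\ell=(\ell^z,\ell^w)$ into $\mathbb R^L$, with $L\le7Q$. We apply it to vector-valued paths coordinate by coordinate, obtaining one matrix row per coordinate.

Set $\psi^i_t=\alpha\chi(t)(f(Y^i_t)-\bar f)$ and $\mathbf s=(\ell^z(\psi),0)$. Independence and centering of the coordinates give $\mathbb E|F_t-F_{t'}|^2\le2|t-t'|$. Since $f$ is a bounded $1$-Lipschitz function of $F$, it follows that

$$
\|\psi^i_t-\psi^i_{t'}\|_{L^2}\le C|t-t'|^{1/2}.
$$

Each functional (A8) of $\psi^i$ thus has second moment at most $C$. The other components of $\mathbf s$ vanish, since $\psi^i=0$ on $[1/2,1]$. Consequently,

$$
\mathbb E|\mathbf s|^2\le CQ, \tag{A9}
$$

however close together the observation times are.

Define

$$
\mathbf Z=\ell^z(Z),\qquad\mathbf H=\ell(AZ+m\psi,\,W^M)=\big(A\mathbf Z,\ \ell^w(W^M)\big)+m\mathbf s^\top .
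$$

By (A7), $\mathbf Z$ determines the observed values of $Z$. Similarly, $\mathbf H$ determines the observed values of $M$, of $W^M$, and of the drift of $M$.

There is also a fixed linear map $\Lambda$ that sends $\ell(z,w)$ to the list

$$
\Big(\tilde\chi(t)\,\mathsf M_t(z^i,w^i),\ \int_0^t\tilde\chi(r)\,\mathsf M_r(z^i,w^i)\,dr\Big)_{i,\ t\in\mathcal T_i}. \tag{A10}
$$

The observed drifts of $R$ and values of $R-W^R$ are the entries of $\kappa\Lambda(\mathbf H^\top m)$. The sensitivities (9) are known functions of $Y$. Hence all the observations are a fixed function, not depending on $(\alpha,A,m)$, of

$$
\big((Y^i_{\mathcal T_i})_i,\ W^R,\ \mathbf Z,\ \mathbf H,\ \Lambda(\mathbf H^\top m)\big). \tag{A11}
$$

#### Appendix A.3.3. Reduction to One Scalar per Path

The matrix $\mathbf Z$ has $D'$ rows, at most $L$ columns, and independent standard Gaussian entries. Given $m$ and all the Brownian paths, the $D$ rows of $A\mathbf Z$ are independent with law $N(0,\mathbf Z^\top\mathbf Z/D')$. By (A5) and (A6), replacing $A\mathbf Z$ by an independent standard Gaussian matrix changes the joint law by at most $CL\sqrt{D/D'}$.

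After this replacement, $\mathbf H=\mathbf G+m\mathbf s^\top$, where $\mathbf G$ is standard Gaussian and $\mathbf G,m,Y,\mathbf Z,W^R$ are independent. Apply Lemma A1 conditionally on the full paths of $Y$, and use (A9). At a further cost of $CQ^2/\sqrt D$, the law of (A11) becomes that of

$$
\big((Y^i_{\mathcal T_i})_i,\ W^R,\ \mathbf Z,\ \mathbf G,\ \Lambda(\mathbf s+\boldsymbol\xi)\big). \tag{A12}
$$

Realize $\boldsymbol\xi$ as $\ell(\beta,\beta')$, where $\beta^i,\beta'^i$ are new independent scalar Brownian motions. Then $\Lambda(\mathbf s+\boldsymbol\xi)$ is (A10) with $(z^i,w^i)=(\beta^i+\psi^i,\beta'^i)$. Since $\tilde\chi$ vanishes on $[0,1/2]$, only times $t\ge1/2$ matter. At those times,

$$
\mathsf M_t(\beta^i+\psi^i,\beta'^i)=\big(\alpha\kappa S^i+\beta'^i_{1/2}\big)+\Big(\kappa\int_0^t\beta_r^i\,dr+\beta'^i_t-\beta'^i_{1/2}\Big).
$$

The processes in the second bracket, together with $W^R,\mathbf Z,\mathbf G$, are independent of $(Y^i,\beta'^i_{1/2})_i$, and their law does not depend on $\alpha$. Thus (A12) is generated from (13) by a kernel not depending on $\alpha$. Adding the two errors proves (14). □

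### Appendix A.4. Proof of Theorem 1

We use Le Cam's method with mixture hypotheses and the standard second-moment calculation for Gaussian mixtures [18,19]. Take $\tau=c_0\varepsilon_k(N,Q)$, where $c_0\le1/200$ is an absolute constant chosen below. First fix the observation sets.

Let $S'$ be a conditionally independent copy of $S$ given $Y_{\mathcal T}$. The $\chi^2$ divergence of the law of $(Y_{\mathcal T},\pm\kappa S+\zeta)$ from that of $(Y_{\mathcal T},\zeta)$ is $\mathbb Ee^{2\kappa^2SS'}-1$. Since $|S|\le2$ and $\kappa\le1/4$, the exponent has absolute value at most one. Using $e^x\le1+x+x^2$ on $[-1,1]$, we obtain

$$
\mathbb Ee^{2\kappa^2SS'}-1\le\mathbb E\big[\mathbb E(S\mid Y_{\mathcal T})^2\big]+\mathbb ES^4 .
$$

Kullback–Leibler divergence is at most $\chi^2$ divergence and is additive over paths. Lemma 2 gives

$$
\mathrm{KL}(\bar{\mathsf P}_{\pm1}\,\|\,\bar{\mathsf P}_0)\le C\min\{N\tau^{k+1},Q\tau^{k+2}\}\le4Cc_0^2 .
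$$

The last step holds because $\varepsilon_k$ is at most twice one of its two terms. Choose $c_0$ so that Pinsker's inequality gives $\mathrm{TV}(\bar{\mathsf P}_{\pm1},\bar{\mathsf P}_0)\le1/18$.

Next take $D=\lceil C'Q^4\rceil$ and any $D'\ge C'Q^2D$, with $C'$ a large absolute constant. Then the right-hand side of (14) is at most $1/18$.

The Gaussian matrix inequality [20] states that $\mathbb P(\sqrt{D'}\|A\|>\sqrt D+\sqrt{D'}+x)\le e^{-x^2/2}$ for $x\ge0$. Together with Chebyshev's inequality for $|m|^2$, it gives

$$
\mathbb P\big(\|A\|>3\ \text{ or }\ |m|\notin[1/2,2]\big)\le e^{-D'/2}+4/D\le1/18 .
$$

Condition the prior on the complement of this event. Every model in the conditioned prior satisfies Lemma 1. The resulting observation laws $\mathsf P^*_{\pm1}$ are within $1/18$ of $\mathsf P_{\pm1}$. Comparing both with $\bar{\mathsf P}_0\mathsf K$ gives

$$
\mathrm{TV}(\mathsf P^*_{1},\mathsf P^*_{-1})\le2\cdot3\cdot\tfrac1{18}=\tfrac13 .
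$$

The prior does not depend on the observation sets, so this bound also holds when the sets are random and are included in the data.

Choose $\alpha=\pm1$ uniformly. Every estimator has $\mathbb P(\alpha\widehat{\mathfrak g}>0)\le\frac12(1+\frac13)=\frac23$ on average over the prior, and hence for at least one model. Lemma 1 now gives (6), with $c=\kappa^3c_0/32$.

Finally, $\tau\ge c_0Q^{-1/3}$, so $n\le C(p)Q^{p/3}$. The smallest admissible $D'$ is $O(Q^6)$. Increasing $D'$ realizes every dimension $d\ge C(p)Q^{\max\{6,p/3\}}$. □

### Appendix A.5. Proof of Theorem 2

#### Appendix A.5.1. A Dimension-Free Bias Bound

Fix $(t,x)$ and a continuous function $\vartheta:[t,1]\to[0,1]$. For $z\in\mathbb R^d$, consider

$$
X^{z}_s=x+\vartheta(s)z+\int_t^sb(r,X_r^{z})\,dr+W_s-W_t,\qquad
G^\vartheta(z)=g(X_1^{z})+\int_t^1q(r,X_r^{z})\,dr .
$$

For a unit vector $a$, the first and second derivatives of $X^z$ in direction $a$ solve

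$$
\eta_s=\vartheta(s)a+\int_t^s\nabla b\,\eta_r\,dr,\qquad
\omega_s=\int_t^s\big(\nabla b\,\omega_r+\nabla^2b[\eta_r,\eta_r]\big)dr .
$$

Gronwall's inequality gives $|\eta|\le e$ and $|\omega|\le e^3$. Thus the first two derivatives of $G^\vartheta$ are bounded by an absolute constant, and differentiation commutes with expectation. For $\vartheta_1\equiv1$, we have $\mathbb EG^{\vartheta_1}(z)=v(t,x+z)$. This proves the bounds on $\nabla v$ and $\nabla^2v$ used in Section 2, and hence $|\mathcal K|\le C$.

Now suppose $t\le1-\tau$, and let $\vartheta_2(s)=\min\{(s-t)/\tau,1\}$. At $z=0$, both choices of $\vartheta$ give the same path. Subtracting their variational equations and applying Gronwall's inequality yields

$$
|\eta_s^{(1)}-\eta_s^{(2)}|\le\mathbf 1_{\{s<t+\tau\}}+e\tau,\qquad
|\omega_s^{(1)}-\omega_s^{(2)}|\le C\int_t^1|\eta_r^{(1)}-\eta_r^{(2)}|\,dr\le C\tau .
$$

The gradients of $G^{\vartheta_1}$ and $G^{\vartheta_2}$ at zero therefore differ by at most $C\tau$. The same holds for their Hessians in operator norm.

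Put $G_t=G^{\vartheta_1}(0)$ and $\xi=(W_{t+\tau}-W_t)/\sqrt\tau$. The Cameron–Martin formula gives

$$
\mathbb EG^{\vartheta_2}(z)=\mathbb E\big[G_t\exp\big(z\cdot\xi/\sqrt\tau-|z|^2/(2\tau)\big)\big].
$$

Differentiating at zero, we conclude that

$$
\Big|\frac{\mathbb E[G_t\xi]}{\sqrt\tau}-\nabla v(t,x)\Big|+\Big\|\frac{\mathbb E[G_t(\xi\xi^\top-I)]}{\tau}-\nabla^2v(t,x)\Big\|\le C\tau . \tag{A13}
$$

Given $U$, the summands in (15) are martingale differences. Neither $G'$ nor the running reward earned before $t_j$ contributes to the mean of the $j$th term of (16). Average over $V$, condition at $t_j$, and apply (A13) together with $|\dot C:H|\le\|\dot C\|_*\|H\|$. The time $t_j$, with $j$ uniform on $\{0,\dots,K-1\}$, is uniform on $[0,1-\tau]$. Hence

$$
\mathbb E\,\Xi=\frac1{1-\tau}\int_0^{1-\tau}\mathbb E(\mathcal K-\dot q)(t,X_t)\,dt+\int_0^1\mathbb E\,\dot q(t,X_t)\,dt+O(\tau)=\mathfrak g+O(\tau), \tag{A14}
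$$

with absolute constants.

#### Appendix A.5.2. Variance and Budgets

Shifting $W$ by a Cameron–Martin path of norm one moves $X$ by at most $e$, uniformly in time. Given $V$, the return $G$ is thus $2e$-Lipschitz in Cameron–Martin directions. Gaussian concentration gives $\|G-G'\|_{L^4}\le C$.

By diagonalizing $\dot C$ and using $\|\dot C\|_*\le1$, each summand in (15) has $L^4$ norm at most $C\tau^{-k/2}$ on $\mathcal M_k(d)$. Burkholder's inequality gives $\|\Pi\|_{L^4}\le C\tau^{-k/2}K^{-1/2}$. Since $K\ge1/(2\tau)$,

$$
\mathbb E\,\Xi^2\le C\tau^{1-k}. \tag{A15}
$$

Write $\varepsilon=\varepsilon_k(N,Q)$. If $\varepsilon>1/4$, output zero, which suffices because $|\mathfrak g|\le C$. Otherwise, take $K+1=\lfloor1/\varepsilon\rfloor$, so that $\varepsilon\le\tau\le2\varepsilon$. Average $n_0=\lfloor\varepsilon^{-(k+1)}/2\rfloor$ independent replicates.

This uses $2n_0\le N$ paths. Each replicate uses at most $K+5\le2/\varepsilon$ evaluations, so the total is at most $\varepsilon^{-(k+2)}\le Q$. By (A14) and (A15), the mean-square error is at most $C(\tau^2+\tau^{1-k}/n_0)\le C\varepsilon^2$. □

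### Appendix A.6. Proof of Theorem 3

Let $\Phi_{t,s}$ solve $\partial_s\Phi_{t,s}=B_s\Phi_{t,s}$ with $\Phi_{t,t}=I$. Define

$$
\Theta_{t,s}=\int_t^s\Phi_{t,r}^\top\,dW_r,\qquad
\lambda_s=\Phi_{s,1}^\top\nabla g(X_1)+\int_s^1\Phi_{s,r}^\top\nabla q(r,X_r)\,dr .
$$

Write $\mathbb E_s$ for conditional expectation given the Brownian path up to time $s$. Pathwise differentiation gives $\mathbb E_s\lambda_s=\nabla v(s,X_s)$. Also, $\partial_s\lambda_s=-B_s^\top\lambda_s-\nabla q(s,X_s)$. With $H=(\nabla b)^\top\nabla v+\nabla q$, it follows that

$$
\nabla v(t,x)=\mathbb E\,\nabla g(X_1^{t,x})+\int_t^1\mathbb E\,H(s,X_s^{t,x})\,ds .
$$

For identity covariance and a drift with bounded continuous spatial derivative, the Bismut–Elworthy–Li formula [15] states that

$$
\nabla_x\mathbb E\,\varphi(X_s^{t,x})=\frac{\mathbb E[\varphi(X_s^{t,x})\,\Theta_{t,s}]}{s-t},\qquad \varphi\in C_b^1(\mathbb R^d).
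$$

The components of $\nabla g$ and $H(s,\cdot)$ are uniformly bounded in $C_b^1$. We may therefore differentiate under the integral. With $\dot C$ evaluated at $(t,X_t)$, this gives

$$
\dot C:\nabla^2v(t,X_t)=\frac{\mathbb E_t[\nabla g(X_1)\cdot\dot C\,\Theta_{t,1}]}{1-t}+\int_t^1\frac{\mathbb E_t\big[(B_s^\top\lambda_s+\nabla q(s,X_s))\cdot\dot C\,\Theta_{t,s}\big]}{s-t}\,ds . \tag{A16}
$$

In the last term, we replaced $\nabla v(s,X_s)$ by $\lambda_s$ using the tower property.

Let $\nu=|\mathcal P|$. Then $\|\widehat\Phi_{t,s}\|\le2^\nu$ and $|\widehat\lambda_s|\le2^{\nu+1}$. Since $\|\dot C\|_F\le1$, Itô's isometry gives

$$
\mathbb E\big[|\dot C\,\widehat\Theta_{t,r}|^2\mid\mathcal P,U,V\big]\le4^\nu(r-t),\qquad r\in\{s,1\}.
$$

The identities $1-t=U^2$ and $s-t=U^2V^2$ cancel the singular factors in (18). Hence $\mathbb E|\Xi^{\rm Jac}|^2\le C\,\mathbb E16^\nu\le C$.

To compute the mean, first average over $\mathcal P$. The factorial moment measures of $\mathcal P$ are Lebesgue measures, so expanding the products in (17) produces the Dyson series for $\Phi_{t,s}$ and $\lambda_s$. By stochastic Fubini, $\widehat\Theta_{t,s}$ averages to $\Theta_{t,s}$. The variables $\widehat\lambda_s$ and $\widehat\Theta_{t,s}$ use disjoint parts of $\mathcal P$, so their product averages to the product of their averages.

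Next average over $U,V$. The changes of variables are $|dt|=2U\,dU$ and $ds/(s-t)=2\,dV/V$. Comparing (18) with (3) and (A16) gives $\mathbb E\,\Xi^{\rm Jac}=\mathfrak g$.

It remains to enforce a deterministic budget. If $Q<6$, output zero. Otherwise, let $n_0=\min\{N,\lfloor Q/6\rfloor\}$, and draw the Poisson processes for $n_0$ replicates in advance. By Chebyshev's inequality, they contain more than $3n_0$ points with probability at most $1/(4n_0)$. In that event, output zero without making any evaluation. Otherwise, average the replicates, using at most $6n_0\le Q$ evaluations. The mean-square error is at most $C/n_0+\mathfrak g^2/(4n_0)\le C/n_0$. □
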